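# Online Anomaly Detection When Nothing Changes: An Exact Threshold for Perpetual Restarts

Claude

*Autonomous unpublished manuscript*

***Abstract*—The anomaly detector of Gokcesu and Kozat thresholds a density estimate that mixes online gradient descent learners over step sizes and starting times. Its regret bound describes how well it follows changes. We ask what it does when the data are independent and identically distributed, with a law that need not belong to the model. For a general exponential family and any admissible pool of step sizes, the answer is decided by one number $\Theta$, computed from an algebraic Riccati equation. If $\Theta<1$, the estimator restarts at a positive rate forever, whatever fixed cost is charged per restart. If $\Theta>1$, a large enough fixed cost makes it converge. For a unit-variance Gaussian model and scalar Gaussian data, the critical variance of the original algorithm is exactly $4$. For isotropic Gaussian data in two or more dimensions, there is no finite critical variance. In the restarting regime, the Gaussian detector declares even the mean of the source anomalous on a positive fraction of rounds.**

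***Index Terms*—Anomaly detection, online learning, density estimation, misspecification, phase transition, Riccati equation.**

## I. Introduction

### A. Preliminaries

A common way to detect anomalies is to estimate the density of a stream sequentially and flag the samples of low estimated density [1], [2]. The estimator of Gokcesu and Kozat [1] has three layers. The first runs online gradient descent (OGD) on the natural parameter of an exponential family, with step size $1/(Hk)$ at step $k$. The second mixes such learners over a pool of values of $H$. The third starts a new copy of the second layer at every time and mixes the copies. The regret against $C$ stationary pieces is $O(C\log T)$.

This bound does not say whether the estimator stops restarting when the source is stationary. The question matters because the source is rarely a member of the model. In unsupervised use, for instance, the stream contains the anomalies themselves. Imaginary changes can then lower the log-loss, so a regret bound does not exclude them, but they move the acceptance region of the detector. We determine when they persist.

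### B. Prior Art and Comparisons

Mixtures over restart times go back to Willems [3] and were developed in [4], [5], with Merhav's lower bound [6] as the benchmark. These works, like [1], bound the cumulative loss. Bayesian change point models [7], [8] have a similar mixture structure, and [7] gives consistency results for suitable priors. The tendency of change point methods to fit outliers is well documented [9], [10]. Grünwald and van Ommen [11] showed that a misspecified mixture can beat every member of its model in log-loss while failing in other respects. We know of no published criterion for the persistence of restarts in a mixture of gradient learners.

Our measure of misspecification is the constant in the central condition of [12]. The mean redundancy of plug-in codes under misspecification was studied in [13], [14]. The mean does not settle our question, since the third layer selects the luckiest among many learners. We need the large deviations of the regret at the scale $\log n$. They are governed by a Riccati equation of the kind that arises in risk-sensitive control [15].

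The closest mathematical work concerns disordered polymers. We borrow the rare stretch argument of Bodineau and Giacomin [16] and the fractional moment bound of Toninelli [17]. Applied directly, these two tools leave a gap here (Remark 2). We close it with a contraction argument for the critical moment. That argument uses a truncated second moment, in the spirit of Bramson's treatment of branching Brownian motion [18].

### C. Contributions

1) We compute the exact decay exponent of the fractional moments of the likelihood ratio of projected OGD, for every $H>0$.
2) We derive an index $\Theta$ and prove that $\Theta=1$ separates the sources on which a fixed restart cost can make the estimator converge from those on which none can. The boundary case itself is left open.
3) We translate the two regimes into statements about the decisions of the detector.
4) We give closed forms for Gaussian location models, including the critical variance of a scalar Gaussian source for every admissible pool.

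### D. Organization

Section II sets up the problem. Sections III, IV and V treat the three layers in turn, and Section V contains the main theorem. Section VI considers the detector, Section VII gives examples, and Section VIII concludes.

## II. Problem Description

The model consists of densities $f_\alpha(x)=e^{\langle\alpha,z\rangle-A(\alpha)}f_\circ(x)$ with sufficient statistic $z=\mathcal T(x)\in\mathbb R^d$. The parameter lies in a closed convex subset $S$ of the interior of the natural parameter space. The samples $x_1,x_2,\ldots$ are i.i.d. We assume the following.

- **(A1)** On $S$ we have $hI\preceq\nabla^2A\preceq h'I$, with $h>0$.
- **(A2)** $\mathbb Ez=\nabla A(\alpha^*)$ for an interior point $\alpha^*$ of $S$, and $V\triangleq\operatorname{Cov}(z)\succ0$. We put $f_*=f_{\alpha^*}$ and $\Sigma=\nabla^2A(\alpha^*)$.
- **(A3)** The following constant is positive:
$$\eta\triangleq\sup\{\gamma\ge0:\ \mathbb E(f_\alpha/f_*)^\gamma\le1\text{ for all }\alpha\in S\}.\tag{1}$$
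- **(A4)** The pool $\mathcal H$ consists of $N$ positive numbers, and $H_0\triangleq\min\mathcal H\le h$.

Assumption (A3) implies that $z$ has a finite exponential moment, and is equivalent to this when $S$ is compact. Assumption (A4) is the step size condition behind the regret bound of [1].

Shifting $\alpha$ and $z$, and subtracting an affine function from $A$, changes neither the densities nor the updates below. We therefore take $\alpha^*=0$, $\mathbb Ez=0$, $A(0)=0$ and $\nabla A(0)=0$. Then $\log(f_\alpha/f_*)=\langle\alpha,z\rangle-A(\alpha)$.

All learners start at a fixed $\alpha_1\in S$. The learner with parameter $H$ updates by
$$\alpha_{k+1}=P_S\Big(\alpha_k+\frac{y_k}{Hk}\Big),\qquad y_k=z_k-\nabla A(\alpha_k),\tag{2}$$
where $P_S$ is the Euclidean projection. The likelihood ratios of the first two layers against $f_*$ are
$$L_n^H=\prod_{k=1}^n\frac{f_{\alpha_k}(x_k)}{f_*(x_k)},\qquad L_n=\frac1N\sum_{H\in\mathcal H}L_n^H.$$
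We write $L(s,t)$ for $L_{t-s}$ computed from $x_{s+1},\ldots,x_t$.

The third layer gives a segment length $n$ the prior probability $K(n)$, with tail $\bar K(n)$:
$$K(n)=\frac{\varepsilon}{n(n+1)},\qquad\bar K(n)=1-\varepsilon+\frac\varepsilon n,\qquad0<\varepsilon\le1.$$
The choice $\varepsilon=1$ is Algorithm 3 of [1]. A smaller $\varepsilon$ discourages restarts and adds at most $\log(1/\varepsilon)$ per change to the regret bound. A poor initial point also discourages restarts, so we define the *restart cost*
$$\omega\triangleq\log(1/\varepsilon)+\|\alpha_1-\alpha^*\|^2.$$

Let $Z(s,s)=1$ and
$$Z(s,t)=\sum_{j\ge1}\ \sum_{s=s_0<\cdots<s_j=t}\ \prod_{i=1}^jK(s_i-s_{i-1})L(s_{i-1},s_i).$$
Put $Z_t=Z(0,t)$, and note that
$$Z(s,u)\ge Z(s,t)Z(t,u)\qquad(s\le t\le u).\tag{3}$$
The output at time $t$ is a mixture $\hat g_t=\int f_\alpha\,\nu_t(d\alpha)$ of the predictions of all running learners. As in [1], its likelihood ratio is
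$$W_T\triangleq\prod_{t=1}^T\frac{\hat g_t(x_t)}{f_*(x_t)}=\sum_{s=0}^{T-1}Z_s\bar K(T-s)L(s,T).\tag{4}$$
Expanding (4) gives one term for each segmentation of $(0,T]$. We call the normalized terms the *posterior*.

Below, $\mathcal F_k=\sigma(x_1,\ldots,x_k)$, and $\kappa$ denotes a positive constant that may change between occurrences.

## III. Stationary Density Estimator

We first record three elementary facts about (2).

First, for $0<\gamma<\eta$ there is $c_\gamma>0$ such that
$$\mathbb E(f_\alpha/f_*)^\gamma\le e^{-c_\gamma\|\alpha\|^2}\qquad(\alpha\in S).\tag{5}$$
To see this, take $\gamma_1>\gamma$ in the set in (1) and put $\lambda=\gamma/\gamma_1$. Apply (1) at $\lambda\alpha$ and use $A(\lambda\alpha)\le\lambda A(\alpha)-\frac h2\lambda(1-\lambda)\|\alpha\|^2$. Expanding (5) at the origin shows that $M\triangleq\Sigma-\gamma V$ is positive definite. In particular $\eta<\infty$.

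Second, (A1) and the nonexpansiveness of $P_S$ give
$$\|\alpha_{k+1}\|^2\le\Big(1-\frac{2h}{Hk}+\frac\kappa{k^2}\Big)\|\alpha_k\|^2+\frac{2\langle\alpha_k,z_k\rangle}{Hk}+\frac{\kappa\|z_k\|^2}{k^2}.\tag{6}$$
Hence bounded inputs produce bounded iterates, and
$$\mathbb E\big[\|\alpha_j\|^2\mid\mathcal F_{k-1}\big]\le\kappa(\|\alpha_k\|^2+1/k)\qquad(j\ge k).\tag{7}$$
For $H=H_0$, (6) also gives $\mathbb E\|\alpha_k\|^2=O(1/k)$.

Third, for $H=H_0$, every sequence and every $\alpha\in S$, the regret bound for strongly convex losses ([19], [1, Appendix A]) reads
$$\sum_{k=1}^n\log\frac{f_\alpha(x_k)}{f_{\alpha_k}(x_k)}\le G_n\triangleq\sum_{k=1}^n\frac{\|y_k\|^2}{2H_0k}.\tag{8}$$
By the second fact, $\mathbb EG_n=O(\log n)$, and $G_n=O(\log n)$ uniformly over inputs from a bounded set. Using $\|y_k\|^2\le2\|z_k\|^2+2h'^2\|\alpha_k\|^2$, we also get
$$G_n\le H_0^{-1}\operatorname{tr}V\,\log n+O_P(1).\tag{9}$$

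For any matrix $D$ and any $V,Q\succ0$, the equation $D^\top X+XD-XVX+Q=0$ has a unique positive definite solution [20]. We may therefore define $X\succ0$ and $\phi_H$ by
$$XVX+XM+MX-HX=\gamma M,\qquad\phi_H(\gamma)\triangleq\frac{\operatorname{tr}(VX)}{2H}.\tag{10}$$

**Theorem 1:** Let $H>0$, $0<\gamma<\eta$ and $\delta>0$. There is a constant $\kappa$, independent of $\alpha_1$, such that for $n\ge1$ and $0\le k\le n$,
$$\mathbb E\big[(L_n^H/L_k^H)^\gamma\mid\mathcal F_k\big]\le\kappa\Big(\frac n{k+1}\Big)^{-\phi_H(\gamma)+\delta}.\tag{11}$$
There is also $R$ such that for all large $n$,
$$\mathbb E\big[(L_n^H)^\gamma;\ \sqrt{n+1}\,\|\alpha_{n+1}\|\le R\big]\ge n^{-\phi_H(\gamma)-\delta}.\tag{12}$$

Thus $\mathbb E(L_n^H)^\gamma=n^{-\phi_H(\gamma)+o(1)}$. By Hölder's inequality, the positive function $\phi_H$ is concave on $(0,\eta)$.

*Proof of Theorem 1:* See Appendix A. ∎

We next estimate the probability that a learner is lucky at all ages simultaneously.

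**Lemma 1:** Let $\phi_H$ be differentiable at $\gamma$, and put $a=-\phi_H'(\gamma)$ and $J=\phi_H(\gamma)+\gamma a$. Then $J\ge0$. For $\delta\in(0,1)$ and $n$ a power of two, define
$$\mathcal E_k=\{L_j^H\ge j^an^{-\delta}\text{ for all powers of two }j\le k\},$$
$$\mathcal E=\mathcal E_n\cap\{\sqrt{n+1}\,\|\alpha_{n+1}\|\le R\}.$$
For a suitable $R$ and all large $n$,
$$\mathbb P(\mathcal E_k)\le k^{-J}n^{O(\delta)}\quad(1\le k\le n),\qquad\mathbb P(\mathcal E)\ge n^{-J-O(\delta)}.$$
The constants in $O(\delta)$ depend only on $\gamma$.

*Proof of Lemma 1:* The number $J$ is the value at zero of a tangent to a positive concave function, so $J\ge0$. The bound on $\mathbb P(\mathcal E_k)$ follows from (11) and Markov's inequality at the largest power of two not exceeding $k$.

For the lower bound, drop the index $H$. Choose $\lambda\in(0,1)$ so small that $\gamma\pm\lambda\in(0,\eta)$ and, with $\delta'=\lambda\delta/4$,
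$$\phi(\gamma\pm\lambda)\ge\phi(\gamma)\mp\lambda a-\delta'.$$
Apply Theorem 1 with $\delta'$. For $j\le n$,
$$\mathbb E[L_n^\gamma;\,L_j<j^an^{-\delta}]\le j^{\lambda a}n^{-\lambda\delta}\,\mathbb E\big[L_j^{\gamma-\lambda}(L_n/L_j)^\gamma\big]\le\kappa n^{-\phi(\gamma)-2\delta'}.$$
The moment of order $\gamma+\lambda$ gives the same bound for $\mathbb E[L_n^\gamma;\,L_n>n^{a+\delta}]$. Subtracting these $O(\log n)$ terms from (12) leaves
$$n^{\gamma(a+\delta)}\,\mathbb P(\mathcal E)\ge\tfrac12n^{-\phi(\gamma)-\delta'}.\qquad\blacksquare$$

## IV. Universal Density Estimator

Since $L_n$ is within a factor $N$ of $\max_HL_n^H$, the moment exponent of the second layer is $\min_H\phi_H$. The prior $K(n)$ contributes a further $2\gamma$. This leads to the *stability index*
$$\Theta\triangleq\sup_{0<\gamma<\eta}\Big[2\gamma+\min_{H\in\mathcal H}\phi_H(\gamma)\Big].\tag{13}$$
It depends on neither $\varepsilon$ nor $\alpha_1$.

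**Theorem 2:** For every pool,
$$\Theta\ge\eta\Big(2+\tfrac12\operatorname{tr}(\Sigma^{-1}V)\Big),\tag{14}$$
with equality if $\Sigma=HI$ for some $H\in\mathcal H$.

In the case of equality, the bracket in (14) is $2+\operatorname{tr}V/(2H)$. This is the coefficient of $\log n$ per segment in Theorems 1 and 3 of [1], with the mean squared gradient evaluated at $\alpha^*$. A larger regret coefficient thus brings more tolerance to misspecification.

*Proof of Theorem 2:* Let $\mathcal R(Y)=YVY+YM+MY-HY-\gamma M$ and $X_0=\gamma H\Sigma^{-1}$. Substituting $\gamma V=\Sigma-M$ gives
$$\mathcal R(X_0)=-\gamma(H\Sigma^{-1}-I)M(H\Sigma^{-1}-I)\preceq0.$$
Put $D=\frac H2I-M-VX$. By (10), $D^\top X+XD=-XVX-\gamma M\prec0$, so $D$ is stable. With $Y=X-X_0$, we have $\mathcal R(X_0)=D^\top Y+YD+YVY$. Hence $D^\top Y+YD\preceq0$, and stability implies $Y\succeq0$. Therefore $\phi_H(\gamma)\ge\frac\gamma2\operatorname{tr}(\Sigma^{-1}V)$. If $\Sigma=HI$, then $\mathcal R(X_0)=0$ and $X=X_0$. ∎

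## V. Nonstationary Density Estimator

For $\gamma<\min(\eta,1)$, (5) and the subadditivity of $x\mapsto x^\gamma$ give $\mathbb EL_n^\gamma\le N$ and $\mathbb EZ_n^\gamma\le(2N)^n$. Also $\log Z_n\ge\log(K(n)/N)-G_n$. By (3), Kingman's ergodic theorem [21] applies and yields a finite limit
$$F\triangleq\lim_{T\to\infty}\frac1T\log Z_T=\sup_n\frac1n\mathbb E\log Z_n\quad\text{almost surely}.\tag{15}$$

**Theorem 3:**

1) If $\Theta<1$, then $F>0$ for every $\varepsilon$ and every $\alpha_1$. Moreover, for some $\rho>0$, the posterior probability of more than $\rho T$ restarts tends to one almost surely.
2) If $\Theta>1$, there is a finite $\omega_0$ such that the following hold whenever $\omega\ge\omega_0$. The posterior probability of more than $\log T$ restarts tends to zero, and so does the mass of $\nu_T$ outside any neighborhood of $\alpha^*$. Both limits are in probability.

In the first regime, $W_T\ge Z_T$ shows that the regret against $f_*$ is at most $-FT+o(T)$. The cumulative log-loss therefore gives no warning of the failure.

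We prove the first part by studying the set
$$\Gamma\triangleq\{\beta>0:\ \mathbb EZ_m^\beta>1\text{ for some }m\}.$$
Each element of $\Gamma$ supplies short stretches of data with large weight. Alternating these stretches with lucky learners produces a smaller element of $\Gamma$.

**Lemma 2:** If $\beta\in\Gamma$ and $b\ge0$, then for all large $n$ there is $\ell=O(\log n)$ with $\mathbb P(Z_\ell\ge n^{b/\beta})\ge n^{-b}/\kappa$.

*Proof of Lemma 2:* For $b=0$ take $\ell=0$. Otherwise let $Y=\log Z_m$, and choose $R$ such that $\xi=\mathbb E[e^{\beta Y};|Y|\le R]>1$. Tilt the law of $Y$ by $e^{\beta Y}\mathbb 1_{|Y|\le R}/\xi$, and call the tilted mean $\mu$. The relative entropy of the tilt is $\beta\mu-\log\xi\ge0$. Hence $\zeta=(\log\xi)/(2\beta)$ is smaller than $\mu$.

Let $Y_1,\ldots,Y_j$ be the values of $Y$ on consecutive blocks of length $m$. For large $j$, the event $|\sum_iY_i-j\mu|\le j\zeta$ has tilted probability at least $1/2$. Its true probability is therefore at least
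$$\tfrac12\xi^je^{-\beta j(\mu+\zeta)}=\tfrac12e^{-\beta j(\mu-\zeta)}.$$
On this event, (3) gives $Z_{jm}\ge e^{j(\mu-\zeta)}$. Take $j=\lceil b\log n/(\beta(\mu-\zeta))\rceil$. ∎

**Lemma 3:** Let $\beta\in\Gamma$, $H\in\mathcal H$ and $0<\gamma<\min(\beta,\eta)$. If $\phi_H$ is differentiable at $\gamma$ and $2\gamma+\phi_H(\gamma)<\gamma/\beta$, then $\gamma\in\Gamma$.

*Proof of Lemma 3:* Use the notation of Lemma 1, and put $b=\max(1-J,0)\le1$. Take $\ell$ from Lemma 2 and let $q=\mathbb P(Z_\ell\ge n^{b/\beta})$. Let $\mathcal S_s$ be the event that $Z(s,s+\ell)\ge n^{b/\beta}$ and that the next $n$ samples satisfy $\mathcal E$. Its probability is $p=q\,\mathbb P(\mathcal E)$.

The event $\mathcal S_{s+k}$ is independent of $\mathcal F_{s+k}$. Keeping only the conditions in $\mathcal S_s$ that are decided by time $s+k$, we get
$$\mathbb P(\mathcal S_s\cap\mathcal S_{s+k})\le p\,q\,\mathbb P(\mathcal E_{k-\ell})\qquad(\ell<k\le n).\tag{16}$$

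Suppose that at a stopping time $\sigma$, a learner with parameter $H$ has just processed $n$ samples satisfying $\mathcal E$. Condition on $\mathcal F_\sigma$ and let the learner continue. By (7), the sum of $\|\alpha_k\|^2$ over its next $n$ steps has bounded mean. Its log-likelihood ratio on $(\sigma,\sigma+i]$ is the martingale $\sum\langle\alpha_k,z_k\rangle$ minus $\sum A(\alpha_k)$. It is thus bounded in $L^1$, uniformly in $n$ and $i\le n$.

So, for a constant $\kappa_1$, the event $\mathcal D_i$ that this log-likelihood ratio is at least $-\kappa_1$ has probability at least $1/2$. This event is independent of $\mathcal S_{\sigma+i}$. Let $U$ count the $i\in\{1,\ldots,n\}$ for which both occur. Then $\mathbb EU\ge np/2$, and (16) gives
$$\mathbb P(U>0)\ge\frac{(\mathbb EU)^2}{\mathbb EU^2}\ge\frac{nq\,\mathbb P(\mathcal E)}{4\big(1+2\ell+2q\sum_{k\le n}\mathbb P(\mathcal E_k)\big)}\ge\pi_n\triangleq n^{1-J-b-O(\delta)}.$$
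The last step uses $1/q\le\kappa n^b$ and $\sum_k\mathbb P(\mathcal E_k)\le n^{b+O(\delta)}$.

If $U>0$, take the least such $i$. End the current segment at $\sigma+i$, insert the stretch of length $\ell$, and start a new segment after it. The time $\sigma+i+\ell+n$ is a stopping time at which the same construction can be repeated. Each such round lasts at most $3n$ steps and multiplies the weight by at least
$$w_n\triangleq e^{-\kappa_1}\frac{K(2n)}N\,n^{b/\beta}\,n^{a-\delta}=n^{a-2+b/\beta-O(\delta)}.$$

Start with the event $\mathcal E$ at time zero, perform $m$ rounds, and end the last segment. This shows that
$$\sum_{T\le n+3nm}\mathbb EZ_T^\gamma\ge\kappa_n(\pi_nw_n^\gamma)^m,\tag{17}$$
where $\kappa_n>0$ does not depend on $m$. Up to $O(\delta)$, the exponent of $n$ in $\pi_nw_n^\gamma$ is
$$1-2\gamma-\phi_H(\gamma)-b\Big(1-\frac\gamma\beta\Big)\ge\frac\gamma\beta-2\gamma-\phi_H(\gamma)>0.$$
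Fix $\delta$ small and then $n$ large. The right side of (17) grows exponentially in $m$, so some term on the left exceeds one. ∎

*Proof of Theorem 3:* The second part is proved in Appendix B. Assume $\Theta<1$.

*Step 1: $\inf\Gamma\le\eta$.* For $\beta>\eta$, there are $\alpha\in S$ and $R$ with $\xi=\mathbb E[(f_\alpha/f_*)^\beta;\|z\|\le R]>1$. Keeping the segmentation with one segment and using (8) on bounded inputs, we get $\mathbb EZ_m^\beta\ge\xi^mm^{-O(1)}$. Hence $\beta\in\Gamma$.

*Step 2: $\inf\Gamma=0$.* Suppose that $\beta_*=\inf\Gamma>0$, and choose $\beta\in\Gamma$ with $\Theta\beta<\beta_*$. By concavity, there is $\gamma\in(\Theta\beta,\beta_*)$ at which all the $\phi_H$ are differentiable. For the minimizing $H$, we have $2\gamma+\phi_H(\gamma)\le\Theta<\gamma/\beta$. Lemma 3 gives $\gamma\in\Gamma$, a contradiction.

*Step 3: $F>0$.* Apply Lemma 2 with $\beta\in\Gamma$ and $b=1/2$, and cut $(0,n]$ into blocks of length $\ell$. With probability tending to one, some block has weight at least $n^{1/(2\beta)}$. Use the first such block, with one segment on each side of it. If there is none, use a single segment.

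The initial segment has log-weight at least $\log(K(n)/N)-G_n$. The final segment begins at a stopping time, so it obeys the same bound with a copy of $G_n$. Thus
$$\mathbb E\log Z_n\ge\Big(\frac{1-o(1)}{2\beta}-\kappa\Big)\log n,$$
with $\kappa$ independent of $\beta$. Step 2 and (15) give $F>0$.

*Step 4: the number of restarts.* Fix $\gamma<\min(\eta,1)$. The total weight of the segmentations with at most $\rho T$ restarts has $\gamma$-th moment at most $N^{\rho T+1}\sum_{j\le\rho T}\binom Tj$. For small $\rho$ and large $T$, this is at most $e^{\gamma FT/4}$. By the Borel–Cantelli lemma, that weight is eventually below $e^{FT/2}$, whereas $W_T\ge e^{FT-o(T)}$. ∎

**Remark 1:** The condition on $\omega$ cannot be dropped. Take the model $\mathcal N(\alpha,I)$ with $\mathcal H=\{1\}$ and $\alpha_1=\alpha^*$, and let $z_k=\sigma\xi_k$ with $\xi_k$ standard Gaussian. Then
$$Z_2=K(1)^2+K(2)\exp\big(\sigma^2(\langle\xi_1,\xi_2\rangle-\|\xi_1\|^2/2)\big).$$
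For fixed $\varepsilon$ and large $\sigma$, we have $\mathbb E\log Z_2>0$ and hence $F>0$. Yet $\Theta>1$ when $d\ge2$, by Corollary 1 below.

## VI. Anomaly Detection

In this section and the next, $f_\alpha$ is the density of $\mathcal N(\alpha,I)$ and $S=\mathbb R^d$. The condition $\omega\ge\omega_0$ then holds for the unmodified algorithm ($\varepsilon=1$) at all initial points outside a bounded set. The detector flags $x_t$ when $\hat g_t(x_t)<\tau$, for a fixed $\tau>0$.

**Theorem 4:** Suppose that the source has a density and unbounded support.

1) If $\Theta<1$, then for every bounded set $\mathcal B$, the rounds on which $\sup_{x\in\mathcal B}\hat g_t(x)<\tau$ almost surely have positive lower density.
2) If $\Theta>1$ and $\omega\ge\omega_0$, the probability that the detector disagrees at time $t$ with the rule $f_*(x_t)<\tau$ tends to zero.

In the first case, $\mathcal B$ may hold the mean and all but an arbitrarily small part of the mass of the source. The detector keeps rejecting all of it, however small $\tau$ is.

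*Proof of Theorem 4:* In the second case, Theorem 3 gives $\sup_x|\hat g_t(x)-f_*(x)|\to0$ in probability. The claim follows because $\{f_*=\tau\}$ is a null set.

For the first case, extend the samples to all integer times. By (3) and (4),
$$W_t\le Y_tZ_t,\qquad Y_t\triangleq\sum_{k\ge1}\frac{L(t-k,t)}{Z(t-k,t)}.$$
By Kingman's theorem in reversed time, the denominators are $e^{Fk+o(k)}$. The numerators are eventually below $e^{Fk/2}$, since $\mathbb EL_k^\gamma\le N$. So $Y_t$ is finite and stationary. Choose $y$ with $\mathbb P(Y_0\le y)>0$.

Take $\zeta\in(0,1)$ with $3\zeta^2<\tau/2$. Take a point $x^\circ$ in the support, so far from $\mathcal B$ that $f_\alpha<\tau/2$ on $\mathcal B$ whenever $\|\alpha-x^\circ\|\le2$. For fixed $m$, the event
$$\{Y_t\le y\}\cap\{\|x_{t+i}-x^\circ\|\le\zeta\text{ for }1\le i\le m\}$$
has positive probability. By the ergodic theorem, it occurs with positive frequency.

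On this event, $W_{t+m}/W_t\ge\bar K(m)L(t,t+m)/y$. Applying (8) with comparator $x^\circ$ gives
$$\prod_{i=1}^m\hat g_{t+i}(x_{t+i})\ge m^{-O(1)}\big((2\pi)^{-d/2}e^{-\zeta^2/2}\big)^m.$$
If $m$ is large, some factor is at least $(2\pi)^{-d/2}e^{-\zeta^2}$. On that round, the mass of $\nu_{t+i}$ at distance more than one from $x_{t+i}$ is at most $\zeta^2/(1-e^{-1/2})\le3\zeta^2$. Hence $\sup_{\mathcal B}\hat g_{t+i}<\tau$. ∎

## VII. Examples

For the Gaussian location model, $\Sigma=I$ and $\eta=1/s^2$. Here $s^2$ is the least constant such that $\mathbb Ee^{\langle v,z\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$.

### A. Anisotropic and Contaminated Sources

**Corollary 1:** If $s^2<2+\frac12\operatorname{tr}V$, then $\Theta>1$ for every pool. If $s^2>2+\frac12\operatorname{tr}V$ and $1\in\mathcal H$, then $\Theta<1$. For a Gaussian source with covariance eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$, the first condition is
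$$\lambda_1<4+\lambda_2+\cdots+\lambda_d.$$

*Proof of Corollary 1:* Apply Theorem 2. For a Gaussian source, $s^2=\lambda_1$. ∎

Every isotropic Gaussian source with $d\ge2$ therefore has $\Theta>1$. In contrast, take the contaminated stream $(1-p)\mathcal N(0,I)+p\,\mathcal N(0,\sigma^2I)$ with $\sigma^2>2+d/2$, for which $s^2=\sigma^2$. If $1\in\mathcal H$, then $\Theta<1$ for every sufficiently small $p>0$.

### B. Scalar Gaussian Sources

**Corollary 2:** Let $d=1$, and let the source be Gaussian with variance $\sigma^2$. Put $c=1/\max\mathcal H$, $w=\sqrt{c+1/2}$ and
$$\sigma_{\rm cr}^2=\begin{cases}4,&c\le1+\sqrt2,\\[4pt]\dfrac{8(w-1)^2}{c\,(4w-4-c)},&1+\sqrt2<c<4+2\sqrt2,\\[8pt]\infty,&c\ge4+2\sqrt2.\end{cases}$$
Then $\Theta>1$ if $\sigma^2<\sigma_{\rm cr}^2$, and $\Theta<1$ if $\sigma^2>\sigma_{\rm cr}^2$.

The doubling grid of [1], with $H_{\min}\le1\le H_{\max}$, always contains a value above $1/2$. Its critical variance is therefore $4$, wherever the grid points fall. Removing the learners with small steps raises the critical variance, eventually to infinity, while (A4) and the regret bound remain valid.

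*Proof of Corollary 2:* See Appendix C. ∎

**Remark 2:** The following heuristic explains the need for Lemma 3. For $\mathcal H=\{1/2\}$, a segment of length $n$ typically costs $(2+\frac23\sigma^2)\log n$, and the best short stretch among $n$ positions gains $\sigma^2\log n$. Rare stretches alone thus suggest a critical variance of $6$. The true value is $4$, because the mixture also selects starting times after which the learner is lucky.

## VIII. Conclusion

On a stationary source, the restart mixture of [1] has two regimes, separated by $\Theta=1$. Below this value, no fixed restart cost prevents a positive rate of restarts. Above it, a large enough cost makes the estimate converge. The index depends on the large deviations of the regret of OGD, which a Riccati equation determines exactly. We have not decided the case $\Theta=1$ or computed the smallest sufficient cost $\omega_0$.

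## Appendix A: Proof of Theorem 1

Write $\phi=\phi_H(\gamma)$, and assume without loss of generality that $\delta<\min(\phi,1)$. Put $u_k=\sqrt k\,\alpha_k$ and $Y_k=\langle\alpha_k,z_k\rangle-A(\alpha_k)$, and define
$$\mathcal P_k\psi(u)=\mathbb E\big[e^{\gamma Y_k}\psi(u_{k+1})\mid u_k=u\big].$$
Fix $\gamma_1\in(\gamma,\eta)$. By (5) and Hölder's inequality, an event of probability $p$ contributes at most $\|\psi\|_\infty\,p^{1-\gamma/\gamma_1}$ to this expectation.

*The generator.* Let $u$ range over a bounded set. For large $k$, the projection is inactive when $\|z_k\|\le k^{1/4}$, and the complementary event contributes $o(1/k)$. On the former event,
$$Y_k=\frac{\langle u,z_k\rangle}{\sqrt k}-\frac{u^\top\Sigma u}{2k}+O(k^{-3/2}),$$
$$u_{k+1}-u=\frac{z_k}{H\sqrt k}+\frac1k\Big(\frac I2-\frac\Sigma H\Big)u+O\Big(\frac{1+\|z_k\|}{k^{3/2}}\Big).$$
Let $\psi$ be smooth and constant outside a compact set. Taylor expansion gives $k(\mathcal P_k\psi-\psi)\to\mathcal L\psi$ uniformly on bounded sets, where
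$$\mathcal L\psi=\frac{\operatorname{tr}(V\nabla^2\psi)}{2H^2}+\Big\langle\Big(\frac I2-\frac MH\Big)u,\nabla\psi\Big\rangle-q\psi,\qquad q(u)=\frac\gamma2u^\top Mu.$$
By (10), the function $\psi_0(u)=\exp(-\frac H2u^\top Xu)$ satisfies $\mathcal L\psi_0=-\phi\psi_0$.

*Two test functions.* Put $\phi_\pm=\phi\mp\delta$. Then
$$(\mathcal L+\phi_\pm)(\psi_0\pm\zeta)=\mp\big[\delta\psi_0+\zeta(q-\phi_\pm)\big].\tag{18}$$
Since $\psi_0>0$ and $q(u)\to\infty$, we can choose $\zeta\in(0,1/2)$ so that the bracket is everywhere at least $\zeta$.

Let $\chi$ be a fixed smooth cutoff with values in $[0,1]$, rescaled to equal one for $\|u\|\le R/4$ and zero for $\|u\|\ge R/2$. Set $\psi_\pm=\chi\psi_0\pm\zeta$. Take $R$ so large that the cutoff changes the left side of (18) by at most $\zeta/2$, and that $c_\gamma R^2>\phi+2$. We claim that for all $k$ beyond some $k_0$,
$$\mathcal P_k\psi_+\le(1-\phi_+/k)\psi_+,\qquad\mathcal P_k\psi_-\ge(1-\phi_-/k)\psi_-.\tag{19}$$

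For $\|u\|\le R$, this follows from the convergence to $\mathcal L$. For $\|u\|>R$, we have $\psi_\pm(u)=\pm\zeta$, and (5) gives $\mathcal P_k1\le e^{-c_\gamma R^2/k}$. Moreover,
$$\|\alpha_{k+1}-\alpha_k\|\le\frac{\|z_k\|+h'\|\alpha_k\|}{Hk}.$$
For large $k$, reaching $\|u_{k+1}\|\le R/2$ therefore requires $\|z_k\|\ge HR\sqrt k/4$. So $0\le\mathcal P_k(\chi\psi_0)=o(1/k)$ uniformly over $\|u\|>R$, and (19) follows.

*Upper bound.* Iterate the first inequality in (19) and use $\zeta\le\psi_+\le2$. By (5), each step before $k_0$ contributes a factor of at most one. This proves (11).

*Lower bound.* We have $\psi_-\le\mathbb 1_{\|u\|\le R}$, and $\psi_-$ is bounded away from zero on some ball $\|u\|\le r$. Suppose that $\mathbb P(\|u_k\|\le r)>0$ for some $k\ge k_0$. Iterating the second inequality in (19) from this event gives (12) up to a constant, which is absorbed by starting with $\delta/2$.

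It remains to find such a $k$. Since $\mathbb Ez=0$ and $V\succ0$, compactness of the unit sphere gives $c_1,R_1>0$ such that
$$\mathbb P(\langle e,z\rangle\le-c_1,\ \|z\|\le R_1)\ge c_1$$
for every unit vector $e$. With positive probability, then, $\langle\alpha_k,z_k\rangle\le-c_1\|\alpha_k\|$ and $\|z_k\|\le R_1$ for any prescribed finite number of steps. Along these inputs the iterates are bounded. For large $k$ with $\|u_k\|>r$, (6) gives
$$\|\alpha_{k+1}\|\le\|\alpha_k\|-\frac{c_1}{2Hk}.$$
The harmonic series diverges, so $u_k$ enters the ball within a bounded number of steps after $k_0$. ∎

## Appendix B: Proof of Theorem 3, Second Part

Choose $\gamma<\min(\eta,1)$ such that $2\gamma+\phi_H(\gamma)>1$ for all $H\in\mathcal H$. This is possible by (13) if $\eta\le1$, and $\gamma=3/4$ works otherwise. Using (5) for the first sample and (11) afterwards,
$$\varrho\triangleq\sum_{n\ge1}\sum_{H\in\mathcal H}\mathbb E\big(K(n)L_n^H\big)^\gamma\le\kappa\,\varepsilon^\gamma e^{-c_\gamma\|\alpha_1\|^2}.\tag{20}$$
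Thus $\varrho\to0$ as $\omega\to\infty$, and we assume $\varrho\le1/2$. The constants $C_0,B,B',\Lambda$ below do not depend on $\varepsilon$ or $\alpha_1$.

A *path* is a segmentation with a label $H$ on each segment. A segment has weight $KL^H/N$ if it is closed, and $\bar KL^H/N$ if it is open. Then $W_T$ is the total weight of the paths on $(0,T]$ in which only the last segment is open.

By independence and subadditivity, the total weight of the closed paths with $j$ segments and one fixed endpoint has $\gamma$-th moment at most $\varrho^j$. An open segment with given endpoints contributes a factor of at most $N$.

By (8) and (9), $W_T\ge T^{-C_0}$ with probability tending to one, where $C_0=2+\operatorname{tr}V/H_0$. A set of paths therefore has vanishing posterior probability if its weight has $\gamma$-th moment $o(T^{-\gamma C_0})$.

*Step 1: discarding segments of high energy.* The *energy* of a labeled segment of length $n$ is $\sum_{k\le n}\|\alpha_k\|^2$. By (5), the process $(L_n^H)^\gamma\exp(c_\gamma\sum_{k\le n}\|\alpha_k\|^2)$ is a supermartingale. The paths containing a segment of energy above $B\log T$ thus have $\gamma$-th moment at most $\kappa T^{2-c_\gamma B}$. Fix $B$ with $c_\gamma B>2+\gamma C_0$ and discard these paths.

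*Step 2: prolonging a segment.* Consider the event that, for all $0\le s<t\le T$,
$$\Big\|\sum_{s<i\le t}z_i\Big\|\le\kappa\big(\sqrt{(t-s)\log T}+\log T\big),\qquad\sum_{s<i\le t}\|z_i\|^2\le\kappa\max(t-s,\sqrt T).\tag{21}$$
Its probability tends to one. The first bound follows from Bernstein's inequality, and the second from a fourth moment bound on blocks of length $\lceil\sqrt T\rceil$. We work on this event with $T$ large.

Take a segment of length $n\ge T^{\gamma/8}$ and energy at most $B\log T$, ending at $s\le T$. Let its learner continue for $\min(n,T-s)$ more steps, indexing the samples by age. Put $r=\sqrt{(\log T)/n}$. Some $k_1\in[n/2,n]$ has $\|\alpha_{k_1}\|\le\sqrt{2B}\,r$. While the projection is inactive,
$$\alpha_k=\alpha_{k_1}+\sum_{j=k_1}^{k-1}\frac{z_j-\nabla A(\alpha_j)}{Hj}.\tag{22}$$
Summation by parts and (21) bound the contribution of the $z_j$ by $\kappa r$. Gronwall's inequality then gives
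$$\|\alpha_k\|\le B'r\tag{23}$$
from age $k_1$ through the end of the continuation. Since $r\to0$ and the origin is interior to $S$, induction shows that the projection does stay inactive.

Now suppose that $n\ge\max(\sqrt T,\Lambda(T-s))$, with $\Lambda\ge1$. Starting (22) at age $n+1$ gives $\|\alpha_k-\alpha_{n+1}\|\le\kappa r/\sqrt\Lambda$ during the continuation. By (23), $\|\alpha_k\|^2$ then varies by at most $\kappa r^2/\sqrt\Lambda$. Convexity of $A$ and (2) give
$$\langle\alpha_k,z_k\rangle-A(\alpha_k)\ge\langle\alpha_k,y_k\rangle=\frac{Hk}2\big(\|\alpha_{k+1}\|^2-\|\alpha_k\|^2\big)-\frac{\|y_k\|^2}{2Hk}.$$
Summing by parts and using (21), the log-likelihood ratio on $(s,T]$ is at least $-\kappa(\log T)/\sqrt\Lambda-\kappa$. Fix $\Lambda$ so that this is at least $-\frac14\log T$ for large $T$.

*Step 3: discarding paths with many restarts.* Let $j_T=\log T/(2\log(\Lambda+1))$, which is less than $\log T$. The paths with at least $j_T$ restarts have $\gamma$-th moment at most $2N\varrho^{j_T}$. By (20), we can choose $\omega_0$ so that this is $o(T^{-\gamma C_0})$ whenever $\omega\ge\omega_0$. This proves the claim on the number of restarts. Discard these paths too.

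*Step 4: discarding paths with a young last segment.* Consider a remaining path whose last segment is shorter than $T^{\gamma/8}$. It has a closed segment, ending at some $s$, of length
$$n\ge\max(\sqrt T,\Lambda(T-s)).$$
Indeed, if it had none, then $\max(\sqrt T,T-s)$ would grow by a factor of at most $\Lambda+1$ from each segment boundary to the preceding one. Going from $\sqrt T$ to $T$ would take at least $j_T$ restarts.

Fix $s$, and consider the closed paths on $(0,s]$ that end in a segment of such a length and of energy at most $B\log T$. Prolonging that segment to $T$ and leaving it open maps them injectively to paths on $(0,T]$. By Step 2, this multiplies each weight by at least
$$\frac{\bar K(2n)}{K(n)}\,T^{-1/4}\ge\tfrac12T^{1/4}.$$
Their total weight is therefore at most $2T^{-1/4}W_T$.

It follows that the paths of this step have posterior probability at most $2T^{-1/4}\Xi$. Here $\Xi$ is the total weight, over all $s$, of the paths on $(s,T]$ whose open segment is shorter than $T^{\gamma/8}$. Since $\mathbb E\Xi^\gamma\le2NT^{\gamma/8}$, we have $\Xi=O_P(T^{1/8})$, and this posterior probability vanishes.

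Every path that remains ends in a segment of length at least $T^{\gamma/8}$ and energy at most $B\log T$. By (23), the next iterate of its learner tends to $\alpha^*$ uniformly. Its probability $K(n)/\bar K(n)$ of restarting at time $T+1$ is at most $T^{-\gamma/8}$. Hence $\nu_{T+1}$ concentrates at $\alpha^*$. ∎

## Appendix C: Proof of Corollary 2

Put $y=\gamma\sigma^2\in(0,1)$ and $k=2/\sigma^2$, so that $2\gamma=ky$. By (10), $\phi_{1/c}(\gamma)$ is the positive root $\varphi(c,y)$ of
$$p(\varphi)=\varphi\big(\varphi-\tfrac12\big)+c(1-y)\varphi-\tfrac14c^2y(1-y).$$
It extends continuously to $y\in[0,1]$, with $\varphi(c,0)\le\frac12$ and $\varphi(c,1)=\frac12$. Letting $y\to1$ shows that $\Theta>1$ for every pool when $\sigma^2<4$. We also have
$$p(1-ky)=\Big(k+\frac c2\Big)^2y^2-\Big(\frac{3k}2+ck+c+\frac{c^2}4\Big)y+c+\frac12.\tag{24}$$

Suppose that $c\le1+\sqrt2$. At $k=1/2$, the roots of (24) are $1$ and $(4c+2)/(1+c)^2\ge1$. Hence $\varphi(c,y)\le1-y/2$ on $[0,1]$. For $k<1/2$, the continuous function $ky+\varphi(c,y)$ is then below one on all of $[0,1]$, so $\Theta<1$.

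For $c\ge1$ we have $p(cy/2)=cy(c-1)/4\ge0$, so $\varphi\le cy/2$. Consequently $\partial_cp=(1-y)(\varphi-cy/2)\le0$ at the root, and $\varphi$ is nondecreasing in $c$. When $c>1+\sqrt2$, the minimum in (13) is therefore attained at $\max\mathcal H$.

Suppose that $1+\sqrt2<c\le4+2\sqrt2$, and set
$$k_*=\frac{c\,(4w-4-c)}{4(w-1)^2}\in[0,1].$$
At $k=k_*$, the polynomial (24) equals $((k_*+c/2)y-w)^2$. Its root is $y_*=4w(w-1)^2/(c(c-1))$, which lies in $(0,1)$ because
$$c(c-1)-4w(w-1)^2=(w-1)^4-\tfrac14>0.$$
So the maximum of $k_*y+\varphi(c,y)$ equals one and is attained at $y_*$. Thus $\Theta>1$ for $k>k_*$, and $\Theta<1$ for $k<k_*$.

Finally, $k_*=0$ at $c=4+2\sqrt2$, and monotonicity in $c$ covers all larger values. ∎

## References

[1] K. Gokcesu and S. S. Kozat, "Online anomaly detection with minimax optimal density estimation in nonstationary environments," *IEEE Trans. Signal Process.*, vol. 66, no. 5, 2018.

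[2] M. Raginsky, R. M. Willett, C. Horn, J. Silva, and R. F. Marcia, "Sequential anomaly detection in the presence of noise and limited feedback," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, 2012.

[3] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[4] G. I. Shamir and N. Merhav, "Low-complexity sequential lossless coding for piecewise-stationary memoryless sources," *IEEE Trans. Inf. Theory*, vol. 45, no. 5, 1999.

[5] A. György, T. Linder, and G. Lugosi, "Efficient tracking of large classes of experts," *IEEE Trans. Inf. Theory*, vol. 58, no. 11, 2012.

[6] N. Merhav, "On the minimum description length principle for sources with piecewise constant parameters," *IEEE Trans. Inf. Theory*, vol. 39, no. 6, 1993.

[7] D. Barry and J. A. Hartigan, "Product partition models for change point problems," *Ann. Statist.*, vol. 20, no. 1, 1992.

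[8] R. P. Adams and D. J. C. MacKay, "Bayesian online changepoint detection," arXiv:0710.3742, 2007.

[9] P. Fearnhead and G. Rigaill, "Changepoint detection in the presence of outliers," *J. Amer. Statist. Assoc.*, vol. 114, 2019.

[10] J. Knoblauch, J. Jewson, and T. Damoulas, "Doubly robust Bayesian inference for non-stationary streaming data with β-divergences," in *Adv. Neural Inf. Process. Syst.*, 2018.

[11] P. Grünwald and T. van Ommen, "Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it," *Bayesian Anal.*, vol. 12, no. 4, 2017.

[12] T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson, "Fast rates in statistical and online learning," *J. Mach. Learn. Res.*, vol. 16, 2015.

[13] P. Grünwald and S. de Rooij, "Asymptotic log-loss of prequential maximum likelihood codes," in *Proc. Conf. Learn. Theory*, 2005.

[14] P. Grünwald and W. Kotłowski, "Prequential plug-in codes that achieve optimal redundancy rates even if the model is wrong," arXiv:1002.0757, 2010.

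[15] D. H. Jacobson, "Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games," *IEEE Trans. Autom. Control*, vol. 18, no. 2, 1973.

[16] T. Bodineau and G. Giacomin, "On the localization transition of random copolymers near selective interfaces," *J. Statist. Phys.*, vol. 117, 2004.

[17] F. L. Toninelli, "Disordered pinning models and copolymers: Beyond annealed bounds," *Ann. Appl. Probab.*, vol. 18, no. 4, 2008.

[18] M. Bramson, "Maximal displacement of branching Brownian motion," *Commun. Pure Appl. Math.*, vol. 31, 1978.

[19] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[20] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford, U.K.: Clarendon, 1995.

[21] J. F. C. Kingman, "Subadditive ergodic theory," *Ann. Probab.*, vol. 1, no. 6, 1973.
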